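\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\varphi}
\newcommand{\none}[1]{\lVert #1\rVert_1}
\newcommand{\ntwo}[1]{\lVert #1\rVert_2}
\newcommand{\nmax}[1]{\lVert #1\rVert_{\max}}
\newcommand{\nmu}[1]{\lVert #1\rVert_\mu}
\newcommand{\Sample}{\textnormal{\textsc{Sample}}}
\newcommand{\Prune}{\textnormal{\textsc{Prune}}}

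\title{Random Convolutional Neural Networks Can Be Sampled with a Key That Finds Filter-Pruned Strong Lottery Tickets in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strong Lottery Ticket Hypothesis (SLTH) asks whether pruning a random network can replace training it.
For structured pruning, the known positive answer is an existence theorem.
It combines filter removal with block masks, needs $1\times1$ kernels in every other layer, and rests on a multidimensional subset-sum problem for which no efficient algorithm is known.
We show that whoever draws the weights can avoid this search.
We sample a Convolutional Neural Network (CNN) with random biases together with a \emph{key}, so that its parameters are exponentially close in total variation to independent standard normals.
Given the key and any sufficiently smaller target CNN, chosen afterwards, a polynomial-time algorithm approximates the target to error $\eps$ by removing whole filters and nothing else.
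Kernel sizes are arbitrary, and the width is polynomial in that of the target and grows as $\log^2(1/\eps)$.

The main tool is a trapdoor for subset sums of random rank-one matrices, built from a Metropolis walk whose proposals are the filters themselves.
Under standard lattice assumptions, the same guarantee is impossible without a key.
\end{abstract}

\section{Introduction}\label{sec:intro}

Neural networks are usually built with far more parameters than their tasks require, and pruning is a standard way to recover part of the cost \citep{hoefler}.
The experiments of \citet{frankle}, \citet{zhou} and \citet{ramanujan} suggested that pruning can do more: a large random network already contains subnetworks that perform well with their initial weights.
This claim is known as the \emph{Strong Lottery Ticket Hypothesis (SLTH)}, and the subnetworks are called \emph{tickets}.

When weights can be deleted one at a time, the SLTH is well understood.
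By a theorem of \citet{lueker} on the \emph{Random Subset-Sum Problem (RSSP)}, the subset sums of $O(\log(1/\eps))$ random numbers come within $\eps$ of every point of $[-1,1]$.
\citet{pensia} apply this to each target weight separately.
Their proof also gives an algorithm, since each instance has only $\mathrm{poly}(1/\eps)$ subsets.

Scattered zeros, however, save little on ordinary hardware.
The most useful kind of pruning for a Convolutional Neural Network (CNN) removes entire filters, because the result is again a dense CNN.
\citet{dacunha} obtained the first polynomial bound for a structured form of the SLTH, by means of a \emph{Multidimensional Random Subset Sum (MRSS)} theorem.
Their work leaves three problems open.
First, filter removal is accompanied by a block mask, which disconnects each filter of every other layer from all but one of its input channels.
Second, those layers must have $1\times1$ kernels.
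Third, there is no efficient way to find the ticket.
Removing a filter changes many effective weights at once, so the search no longer splits into small instances.
The authors identify this cost as the obstacle even to running experiments.

The third problem looks the most serious, since finding near-cancellations among Gaussian vectors is as hard as worst-case lattice problems \citep{vafa}.
That hardness, though, concerns someone who is handed the vectors.
In the SLTH, the person who prunes the network usually also initialises it.
The hypothesis prescribes the distribution of the weights, and leaves open how they are generated from random bits.
We use this freedom.

\subsection*{Contributions}
We give a sampler for the Gaussian initialisation that also outputs a key.
The sampler never sees a target, and one draw serves all targets.
\begin{itemize}
\item We construct a trapdoor for the MRSS problem on random rank-one matrices. The instance is exponentially close in distribution to a truly random one, and the key solves it for every target in polynomial time (Theorem~\ref{thm:mrss}).
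\item We deduce an algorithmic SLTH for CNNs with random biases that uses \emph{only} filter removal, allows any kernel sizes, and has width polynomial in that of the target and in $\log(1/\eps)$ (Theorem~\ref{thm:main}).
\item In the bias-free, block-masked model of \citet{dacunha}, we make their theorem algorithmic in the same sense and lower its exponent from $5$ to $3$ (Theorem~\ref{thm:blocked}).
\end{itemize}
We also check, by adapting a known reduction, that Theorem~\ref{thm:main} cannot hold without the key unless lattice problems are easy (Proposition~\ref{prop:hard}).

\section{Related Work}\label{sec:related}

\subsection{SLTH}
Most work on the SLTH asks how large a random network must be for tickets to exist.
We study the algorithmic version.

\medskip\noindent\textbf{Question.} \emph{Can one draw a random network of moderate size and then, for any target, efficiently decide which filters to delete so that the remainder approximates the target?}\medskip

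For unstructured pruning of dense networks, \citet{malach} proved a polynomial bound on the overhead, which \citet{orseau} and \citet{pensia} made logarithmic.
Convolutional versions are due to \citet{dacunha22} and \citet{burkholz}.
\citet{fischer} plant a given ticket in a random network in order to benchmark pruning algorithms.
There the target is fixed before the network is generated.

\subsection{Structured pruning}
The empirical literature is surveyed by \citet{hoefler}.
On the theoretical side, \citet{malach} related neuron pruning of shallow networks to random features.
\citet{ferre} showed that a bias-free network with one hidden layer needs $\Omega(1/\eps)$ neurons before neuron pruning can approximate a single ReLU.
Our networks have biases and spend two layers on each target layer, so this bound does not apply to them.
\citet{giannou} reproduce a target layer by keeping ReLUs in their linear regime and rescaling hidden units by tunable real numbers.
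We use the same reduction to a sum of rank-one matrices, but our coefficients must be $0$ or $1$.

\subsection{RSSP and trapdoors}
Multidimensional versions of Lueker's theorem were proved by \citet{borst}, \citet{becchetti} and \citet{dacunha}, using the second moment method.

Sampling a nearly uniform matrix modulo $q$ together with a trapdoor is a basic tool of lattice cryptography \citep{ajtai99,gpv}.
From \citet{mp} we take the idea of planting multiples of the coordinate vectors by powers of two and then reading off binary digits.
Those trapdoors return short integer combinations, and they rely on reduction modulo $q$ to hide the planted relations.
In a network there is no modulus, and a filter can be neither negated nor used twice.

\citet{goldwasser} hid backdoors in the randomness of an initialisation.
Closest to our planting step is the work of \citet{bogdanov}, who plant a uniformly random sign vector near the kernel of a Gaussian matrix, with small change in total variation, in order to produce adversarial examples.
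We instead generate the signs by a walk that preserves a Gaussian law.
Walks with this property were used in online discrepancy by \citet{liu}.
What we need in addition is that the walk forgets its starting point even when all of its proposals are revealed.

\section{Preliminaries and contribution}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\relu$ denotes the entrywise ReLU.
The norms $\none{\cdot}$, $\ntwo{\cdot}$ and $\nmax{\cdot}$ treat a tensor as the vector of its entries.
The symbol $\preceq$ is the positive semidefinite order.
For a kernel $K\in\R^{\sqrt d\times\sqrt d\times c\times c'}$, a bias $b\in\R^{c'}$ and an input $X\in\R^{D\times D\times c}$, let
\[
(K*X+b)_{r,o}=b_o+\sum_{a}\sum_{t\in[c]}K_{a,t,o}\,X_{r-a,t},\qquad r\in[D]^2,\ o\in[c'].
\]
Here the offset $a$ ranges over $\{0,\dots,\sqrt d-1\}^2$, and $X$ is zero outside $[D]^2$.
\emph{Filter} $o$ consists of $K_{:,:,o}$ and $b_o$.
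Removing it deletes output channel $o$, and with it the weights of the next layer that read this channel.

Our algorithms use real arithmetic and exact uniform and normal samples.
They also solve linear programs, whose data can be truncated to polynomially many bits.
Polynomial time means polynomial in the number of random parameters.

Fix a depth $\ell$, channel numbers $c_0,\dots,c_\ell$ and kernel sizes $d_1,\dots,d_\ell$.
The class $\cF$ of \emph{targets} consists of the functions on $[-1,1]^{D\times D\times c_0}$ of the form
\[
f(X)=K^{(\ell)}*\relu\bigl(\cdots\relu(K^{(1)}*X+b^{(1)})\cdots\bigr)+b^{(\ell)},
\]
where $K^{(i)}\in\R^{\sqrt{d_i}\times\sqrt{d_i}\times c_{i-1}\times c_i}$ and every filter satisfies $\none{K^{(i)}_{:,:,o}}+|b^{(i)}_o|\le1$.

The network to be pruned has $2\ell$ layers.
Choose any further kernel sizes $d'_1,\dots,d'_\ell$, and put
\[
p_i=d'_ic_{i-1}+1,\qquad M_i=d_ic_ip_i .
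\]
Layer $2i-1$ has a kernel $V^{(i)}$ of shape $\sqrt{d'_i}\times\sqrt{d'_i}\times c_{i-1}\times n_i$.
Layer $2i$ has a kernel $U^{(i)}$ of shape $\sqrt{d_i}\times\sqrt{d_i}\times n_i\times c_i$.
Layer $j$ has bias $\beta^{(j)}$.
With the input normalisation $\rho_0=1/(4p_1)$, the network is
\[
N_0(X)=U^{(\ell)}*\relu\Bigl(\cdots\relu\bigl(U^{(1)}*\relu(V^{(1)}*(\rho_0X)+\beta^{(1)})+\beta^{(2)}\bigr)\cdots\Bigr)+\beta^{(2\ell)} .
\]
It is a \emph{random CNN} if all its weights and biases are independent standard normals.
Given $S=(S_1,\dots,S_\ell)$ with $S_i\subseteq[n_i]$, let $N_S$ be the network that keeps only the filters in $S_i$ in layer $2i-1$.
We call $S$ an \emph{$\eps$-ticket} for $f$ if $\nmax{f(X)-N_S(X)}\le\eps$ for all $X\in[-1,1]^{D\times D\times c_0}$.

\begin{theorem}[Algorithmic SLTH for filter pruning]\label{thm:main}
There are a universal constant $C$, a randomised polynomial-time algorithm \Sample\ and a deterministic polynomial-time algorithm \Prune\ with the following properties.
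Let $\eps\in(0,1/4)$ and $\delta=\eps^{\min_iM_i}$, and suppose that for all $i\in[\ell]$
\[
n_i\ge CM_i^3\log^2\frac{\ell\max_jM_j}{\eps}.
\]
\begin{enumerate}
\item Given only the architecture and $\eps$, \Sample\ outputs the parameters of $N_0$ and a key. The law of the parameters is within total variation distance $\delta$ of that of a random CNN.
\item With probability at least $1-\delta$, the following holds for all $f\in\cF$ simultaneously. Given $N_0$, the key and the parameters of $f$, \Prune\ returns an $\eps$-ticket for $f$.
\end{enumerate}
\end{theorem}

By the first item, no test on the parameters, however expensive, tells \Sample\ from the usual initialisation with advantage greater than $\delta$.
In particular, an exactly normal random CNN contains filter-pruned $\eps$-tickets for all of $\cF$ with probability at least $1-2\delta$.
The even hidden layers may be wider than $c_i$, since surplus filters can be removed.
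The theorem therefore covers, for instance, a network of uniform width with $3\times3$ kernels throughout.

A filter that stays in the linear regime of the ReLU contributes the matrix $uv^\top$ to the next layer.
Here $v$ lists its own weights and bias, and $u$ lists the weights that read it.
Staying in that regime is a condition on $v$, which motivates the next definition.

\begin{definition}[Admissible law]\label{def:adm}
Let $\alpha\in(0,1)$.
A law $\nu$ on $\R^p$ is \emph{$\alpha$-admissible} if it is $\cN(0,I_p)$ conditioned on a set of probability at least $\alpha$ that is contained in $\{v:\sqrt p/2\le\ntwo v\le2\sqrt p\}$.
Pairs $(u_k,v_k)\in\R^m\times\R^p$ are \emph{standard} if they are independent and each has law $\cN(0,I_m)\otimes\nu$.
\end{definition}

\begin{theorem}[Rank-one MRSS with a key]\label{thm:mrss}
Let $\nu$ be $\alpha$-admissible, $\eps\in(0,1/4)$, $M=mp$ and $\lambda=\log(M/\eps)$.
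Suppose that $n\ge CM^3\lambda^2$, where $C$ depends only on $\alpha$.
There is a randomised polynomial-time algorithm that, given i.i.d.\ $v_1,\dots,v_n\sim\nu$, outputs $u_1,\dots,u_n\in\R^m$ and a key such that:
\begin{enumerate}
\item the sequence $(u_k,v_k)_{k\in[n]}$ is within total variation distance $e^{-M\lambda}$ of a sequence of standard pairs;
\item with probability at least $1-e^{-M\lambda}$, for every $Y\in\R^{m\times p}$ with $\ntwo Y\le M^3\lambda^2$, a deterministic polynomial-time algorithm that knows the key finds $S\subseteq[n]$ with $\nmax{\sum_{k\in S}u_kv_k^\top-Y}\le\eps$.
\end{enumerate}
\end{theorem}

The next statement explains why a key is needed.
Its proof, in Appendix~\ref{app:hard}, adapts a reduction described by \citet{vafa}.
It refers to the shortest independent vectors problem (SIVP), whose hardness for polynomial approximation factors is a standard cryptographic assumption.

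\begin{proposition}\label{prop:hard}
Let $\ell=1$, let all sizes be polynomial in $c_1$, and let $n_1\le1/(\eps c_1^3)$.
Suppose that a randomised polynomial-time Turing machine, given only the parameters of a random CNN, finds an $\eps$-ticket for the zero function with probability at least $1/2$.
Then SIVP in dimension $c_1$ can be approximated to a polynomial factor, in the worst case, in randomised polynomial time.
\end{proposition}

\subsection{Comparison with the block-masked model}

In the model of \citet{dacunha} there are no biases and the input is not normalised.
Layer $2i-1$ has $2n_ic_{i-1}$ filters of size $1\times1$.
A fixed \emph{channel-blocked mask} assigns $2n_i$ of them to each input channel and zeroes their weights on all other channels.
Filters are then removed.
They prove that tickets exist once $n_i\ge C(d_ic_i)^5\log^2(d_ic_ic_{i-1}\ell/\eps)$, for bias-free targets with $\none{K^{(i)}}\le1$.
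The case $p=1$ of Theorem~\ref{thm:mrss} gives the following.

\begin{theorem}\label{thm:blocked}
In the block-masked model, both conclusions of Theorem~\ref{thm:main} hold with $\delta=\eps$ for the bias-free targets in $\cF$, provided that $n_i\ge C(d_ic_i)^3\log^2(d_ic_ic_{i-1}\ell/\eps)$ for all $i\in[\ell]$.
\end{theorem}

To compare the bounds, take $c_i=c$, $d_i=d$ and $d_i'=1$, and omit the squared logarithm common to all of them.
The earlier existence theorem uses $O(d^5c^6)$ filters in each odd layer.
Theorem~\ref{thm:main} uses $O(d^3c^6)$ with no block mask, and Theorem~\ref{thm:blocked} uses $O(d^3c^4)$ with it.

\section{Analysis}\label{sec:analysis}

We prove Theorem~\ref{thm:mrss} first and then apply it to networks.
The external results that we use are stated in Appendix~\ref{app:tools}.

\subsection{Multidimensional Random Subset Sum with a key}

Write $X_k=u_kv_k^\top$ and $X(S)=\sum_{k\in S}X_k$.
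In this subsection $C,C_0,C_1,\dots$ and $\gamma,\gamma_1,\dots$ are positive constants that depend only on $\alpha$, as do the constants in $O(\cdot)$.

The key will be a list of \emph{switches}.
A switch for a matrix $W$ is a pair of sets $S^0,S^1$ with $X(S^1)-X(S^0)\approx W$, so that keeping $S^1$ in place of $S^0$ adds $W$ to the sum.
The difficulty is to plant a switch without changing the law of the $X_k$.
To do so we start a walk near $-W$, and let it add, subtract or skip each of many standard matrices.
Its endpoint becomes Gaussian and almost independent of those matrices.
We then cancel the endpoint with a block of further matrices, whose sum should have had this Gaussian law in any case.

We begin with some properties of admissible laws.

\begin{lemma}\label{lem:adm}
Let $v\sim\nu$ and $\Gamma=\E[vv^\top]$.
For every unit vector $e$ we have $\E|\langle v,e\rangle|\ge\alpha/4$, and $(\alpha^2/16)I\preceq\Gamma\preceq I/\alpha$.
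Moreover, there are an integer $C_0$ and a constant $C_1$ such that, for a block of $C_0M$ independent samples, the matrix $\Sigma=\sum_kv_kv_k^\top$ satisfies
\begin{equation}\label{eq:good}
MI\preceq\Sigma\preceq C_1MI
\end{equation}
with probability at least $1/2$.
\end{lemma}
\begin{proof}
Conditioning multiplies probabilities by at most $1/\alpha$.
Hence $\Pr[|\langle v,e\rangle|\le\alpha/2]\le1/2$ and $\E\langle v,e\rangle^2\le1/\alpha$, which gives the claims on moments.
Likewise $\Pr[|\langle v,e\rangle|>t]\le2e^{-t^2/2}/\alpha$, so $\Gamma^{-1/2}v$ is isotropic and has sub-Gaussian norm $O(1)$.
Since $M\ge p$, Lemma~\ref{lem:cov} shows that $\frac14C_0M\Gamma\preceq\Sigma\preceq4C_0M\Gamma$ with probability at least $1/2$ when $C_0$ is large.
Take also $C_0\ge64/\alpha^2$, and set $C_1=4C_0/\alpha$.
\end{proof}

Fix $\Sigma$ satisfying \eqref{eq:good}.
Let $\mu$ denote the law, and also the density, of an $m\times p$ matrix with independent $\cN(0,\Sigma)$ rows.
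We write $\langle\cdot,\cdot\rangle_\mu$ and $\nmu\cdot$ for the inner product and norm of $L^2(\mu)$.

\begin{definition}[Metropolis step]
For $X\in\R^{m\times p}$, the Markov kernel $P_X$ moves from $R$ to $R+\xi X$ with probability
\[
\frac14\min\Bigl\{1,\frac{\mu(R+\xi X)}{\mu(R)}\Bigr\}
\]
for each $\xi\in\{-1,1\}$.
Otherwise it stays at $R$, and we set $\xi=0$.
\end{definition}

For every fixed $X$, the kernel $P_X$ is reversible with respect to $\mu$.
This is what allows us to reveal $X$.
A single $P_X$ moves along a line and does not mix, but a random one contracts any given function of mean zero.

\begin{lemma}[Mixing with revealed proposals]\label{lem:mix}
Let $X=uv^\top$ for a standard pair $(u,v)$.
For every $g\in L^2(\mu)$ of mean zero,
\[
\E\nmu{P_Xg}^2\le\Bigl(1-\frac\gamma M\Bigr)\nmu g^2 .
\]
\end{lemma}
\begin{proof}
Write $P_X=(I+Q_X)/2$, where $Q_X$ is the Metropolis kernel that proposes the increments $\pm X$ with probability $1/2$ each.
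The operator $Q_X$ is a self-adjoint contraction, so $0\preceq P_X\preceq I$ and
\begin{equation}\label{eq:dir}
\nmu{P_Xg}^2\le\langle g,P_Xg\rangle_\mu=\nmu g^2-\tfrac12\langle g,(I-Q_X)g\rangle_\mu .
\end{equation}
The right-hand side is affine in $Q_X$. We average it first over $u$ and then over $v$.

Change variables by $R\mapsto R\Sigma^{-1/2}$.
Then $\mu$ becomes the standard Gaussian on $H=\R^{m\times p}$, and $X$ becomes $uw^\top$ with $w=\Sigma^{-1/2}v$.
By \eqref{eq:good} and Definition~\ref{def:adm},
\begin{equation}\label{eq:step}
\frac1{4C_1m}\le\ntwo w^2\le\frac4m .
\end{equation}
Let $e=w/\ntwo w$, and let $\Pi$ be the orthogonal projection $R\mapsto R(I-ee^\top)$ of $H$.
Under $\mu$, the vector $Re\in\R^m$ is standard Gaussian and independent of $\Pi R$.
For fixed $v$, the kernel $\E_uQ_X$ leaves $\Pi R$ unchanged.
On $Re$ it acts as the random-walk Metropolis kernel with increments $\cN(0,\ntwo w^2I_m)$.
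We apply Lemma~\ref{lem:rwm} for each value of $\Pi R$, use \eqref{eq:step}, and integrate. This gives
\begin{equation}\label{eq:fibre}
\E_u\langle g,(I-Q_X)g\rangle_\mu\ge\frac{\gamma_1}m\Bigl(\nmu g^2-\nmu{\E_\mu[g\mid\Pi R]}^2\Bigr).
\end{equation}

Next, by \eqref{eq:step}, \eqref{eq:good} and Lemma~\ref{lem:adm},
\[
\E_v[ee^\top]\succeq\frac m4\,\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\succeq\frac{\gamma_2}pI,
\qquad\text{so}\qquad
\E_v\Pi\preceq\Bigl(1-\frac{\gamma_2}p\Bigr)I .
\]
The Hermite expansion identifies $g$ isometrically with a sequence of symmetric tensors $g_j\in H^{\otimes j}$, where $j\ge1$ because $g$ has mean zero.
Under this identification, conditioning on $\Pi R$ sends $g_j$ to $\Pi^{\otimes j}g_j$.
Since $\Pi^{\otimes j}\preceq\Pi\otimes I^{\otimes(j-1)}$,
\[
\E_v\nmu{\E_\mu[g\mid\Pi R]}^2
\le\sum_{j\ge1}\bigl\langle g_j,(\E_v\Pi\otimes I^{\otimes(j-1)})g_j\bigr\rangle
\le\Bigl(1-\frac{\gamma_2}p\Bigr)\nmu g^2 .
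\]
Together with \eqref{eq:dir} and \eqref{eq:fibre}, this proves the lemma with $\gamma=\gamma_1\gamma_2/2$.
\end{proof}

We can now plant one switch.

\begin{lemma}[Planting a switch]\label{lem:plant}
Let $W\in\R^{m\times p}$, let $\eta,\delta\in(0,1/2)$, and let $T$ be an integer with
\[
T\ge CM\Bigl(M\log\frac M\eta+\frac{\ntwo W^2}M+\log\frac1\delta\Bigr).
\]
Given i.i.d.\ $v_1,\dots,v_{2T}\sim\nu$, one can sample in polynomial time vectors $u_1,\dots,u_{2T}$ and sets $S^0\subseteq[T]$ and $S^1\subseteq[2T]$ such that:
\begin{enumerate}
\item the first $T$ pairs are standard, and the sequence of all $2T$ pairs is within total variation distance $\delta$ of standard;
\item with probability at least $1-\delta$, we have $\nmax{X(S^1)-X(S^0)-W}\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut $\{T+1,\dots,2T\}$ into blocks of $C_0M$ indices.
Let $B$ be the first block for which $\Sigma=\sum_{k\in B}v_kv_k^\top$ satisfies \eqref{eq:good}, and define $\mu$ from this $\Sigma$.
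By Lemma~\ref{lem:adm}, the probability that there is no such block is at most $2^{-\lfloor T/(C_0M)\rfloor}\le\delta$.
In that case we output independent standard normal $u_k$ and empty sets.
Otherwise we proceed as follows.
\begin{enumerate}
\item[(a)] Draw independent standard normal vectors $u_k$ for $k\notin B$ and $u'_k$ for $k\in B$. Put $G=\sum_{k\in B}u'_kv_k^\top$.
\item[(b)] Draw $R_0$ uniformly from the cube $\{R:\nmax{R+W}\le\eta\}$. For $t=1,\dots,T$, obtain $R_t=R_{t-1}+\xi_tX_t$ by one step of $P_{X_t}$.
\item[(c)] For $k\in B$, set $u_k=(u'_k-G\Sigma^{-1}v_k)-R_T\Sigma^{-1}v_k$.
\item[(d)] Output $S^0=\{t\in[T]:\xi_t=-1\}$ and $S^1=\{t\in[T]:\xi_t=1\}\cup B$.
\end{enumerate}
Step (c) gives $X(B)=-R_T$. Hence
\[
X(S^1)-X(S^0)=(R_T-R_0)-R_T=-R_0,
\]
which proves the second claim.

For the first claim, condition on all the $v_k$ and on the $u_k$ with $k\notin B$.
These variables have exactly the required joint law, so it remains to examine $(u_k)_{k\in B}$.
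The matrix $G$ has law $\mu$.
The residuals $(u'_k-G\Sigma^{-1}v_k)_{k\in B}$ are jointly Gaussian with $G$ and uncorrelated with it, hence independent of it.
They are also independent of $R_T$.
Adding $G\Sigma^{-1}v_k$ to the residuals gives $(u'_k)$, and step (c) does the same with $-R_T$ in place of $G$.
As $\mu$ is symmetric, $(u_k)_{k\in B}$ would be exactly standard normal if the conditional law of $R_T$ were $\mu$.
Let $f_t$ be the conditional density of $R_t$ with respect to $\mu$.
The distance to be bounded is then at most
\begin{equation}\label{eq:tv}
\tfrac12\,\E\int|f_T-1|\,d\mu\le\tfrac12\bigl(\E\nmu{f_T-1}^2\bigr)^{1/2}.
\end{equation}

By reversibility, $f_t-1=P_{X_t}(f_{t-1}-1)$.
The matrix $X_t$ is independent of $\Sigma$ and $f_{t-1}$, so Lemma~\ref{lem:mix} yields
\[
\E\bigl[\nmu{f_T-1}^2\mid\Sigma\bigr]\le e^{-\gamma T/M}\nmu{f_0-1}^2\le e^{-\gamma T/M}\sup f_0 .
\]
Finally, by \eqref{eq:good},
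\[
\sup f_0\le(2\eta)^{-M}(2\pi C_1M)^{M/2}\exp\Bigl(\frac{(\ntwo W+\eta\sqrt M)^2}{2M}\Bigr).
\]
The hypothesis on $T$ therefore makes \eqref{eq:tv} at most $\delta$.
\end{proof}

A switch that is off still contributes $X(S^0)$.
We will cancel most of this contribution with a reserve of standard pairs, by solving a linear program and rounding.

\begin{lemma}[Coarse approximation]\label{lem:coarse}
Let $\delta\in(0,1/2)$ and consider $h\ge Cp(M+\log(1/\delta))$ standard pairs.
With probability at least $1-2\delta$, both of the following hold.
\begin{enumerate}
\item $\ntwo{X(S)}\le C_2h$ for every $S\subseteq[h]$.
\item For every $Y$ with $\ntwo Y\le\gamma_3h$, a deterministic polynomial-time algorithm finds $S\subseteq[h]$ with
\[
\ntwo{X(S)-Y}\le1+\sqrt{p\bigl(2Mm+3M\log h+3\log(1/\delta)\bigr)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The convex set $\mathcal Z=\{\sum_kx_kX_k:x\in[0,1]^h\}$ has support function $\psi(\Theta)=\sum_k\relu(\langle X_k,\Theta\rangle)$.
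Fix $\Theta$ with $\ntwo\Theta=1$.
Given $v_k$, the variable $\langle X_k,\Theta\rangle$ is centred normal with variance $\ntwo{\Theta v_k}^2\le4p$.
Lemma~\ref{lem:adm}, applied to the rows $\Theta_j$ of $\Theta$, and Jensen's inequality give
\[
\frac\alpha4\le\Bigl(\sum_j\bigl(\E|\langle\Theta_j,v\rangle|\bigr)^2\Bigr)^{1/2}\le\E\ntwo{\Theta v}\le\alpha^{-1/2}.
\]
Each term of $\psi(\Theta)$ thus has mean $\E\ntwo{\Theta v}/\sqrt{2\pi}\in[\alpha/11,\alpha^{-1/2}]$ and sub-Gaussian norm $O(\sqrt p)$.
By Lemma~\ref{lem:conc}, we have $\alpha h/22\le\psi(\Theta)\le2\alpha^{-1/2}h$ except with probability $2e^{-\gamma_4h/p}$.

Let $\kappa=\alpha^{3/2}/176$, and take a $\kappa$-net of the unit sphere with at most $(3/\kappa)^M$ points.
With probability at least $1-\delta$ these bounds hold on the whole net.
Since $\psi$ is subadditive and positively homogeneous, on the unit sphere we get
\[
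\sup\psi\le\frac{2\alpha^{-1/2}h}{1-\kappa}\le4\alpha^{-1/2}h,
\qquad
\inf\psi\ge\frac{\alpha h}{22}-\kappa\sup\psi\ge\frac{\alpha h}{44}.
\]
So $\mathcal Z$ lies in the centred ball of radius $4\alpha^{-1/2}h$, which proves the first claim, and contains the centred ball of radius $\alpha h/44$.

Take $\gamma_3=\alpha/88$.
Given $Y$, compute a vertex $x$ of the nonempty polytope $\{x\in[0,1]^h:\sum_kx_kX_k=Y\}$.
There are $M$ equations, so the set $F$ of fractional coordinates has size at most $M$.
Round these coordinates one at a time, each time to the value in $\{0,1\}$ that gives the smaller Euclidean error.
Unbiased random rounding of $x_k$ would increase the squared error by at most $\ntwo{X_k}^2/4\le p\ntwo{u_k}^2$ in expectation, and the better choice does no worse.
The final squared error is thus at most $p\sum_{k\in F}\ntwo{u_k}^2$.
By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-\delta$ every set $F$ of at most $M$ indices satisfies
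\[
\sum_{k\in F}\ntwo{u_k}^2\le2Mm+3M\log h+3\log(1/\delta).
\]
The factor $2$ left in $\gamma_3$ and the additive $1$ in the statement allow the $X_k$ and $Y$ to be truncated to $O(\log h)$ binary places beforehand.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:mrss}}

\emph{Parameters.}
Note that $\lambda>1$. For a constant $A\ge1$ to be fixed shortly, set
\[
\Delta=AM\sqrt\lambda,\quad L=\Bigl\lceil\log_2\frac{2\Delta}\eps\Bigr\rceil,\quad J=M(L+1),\quad\eta=\frac\eps{2J},\quad\delta=\frac{e^{-M\lambda}}{J+4}.
\]
Then $M\lambda\le J=O(M(\lambda+\log A))$.
Let $T=\lceil C_3A^2M^2\lambda\rceil$.
For a large enough $C_3\ge1$, independent of $A$, Lemma~\ref{lem:plant} applies whenever $\ntwo W\le\Delta$, and Lemma~\ref{lem:coarse} applies to any $T$ or more pairs.
Also $JT\ge\max\{M^3\lambda^2,\Delta\sqrt M\}$.

Let $h=\lceil(C_2+2)JT/\gamma_3\rceil$.
Since $\log h=O(\lambda+\log A)$, the error in Lemma~\ref{lem:coarse} for $h$ pairs is $O(M\sqrt{\lambda+\log A})$.
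Fix $A$ so that this error is at most $\Delta$.
We will use $2JT+h=O(M^3\lambda^2)$ indices, which is at most $n$ by hypothesis.

\emph{Sampling.}
Let $E_1,\dots,E_M$ be the coordinate basis of $\R^{m\times p}$.
For each $j\in[M]$ and $s\in\{0,\dots,L\}$, apply Lemma~\ref{lem:plant} with $W=2^{-s}\Delta E_j$ to a separate group of $2T$ indices.
Call the resulting sets $S^0_{j,s}$ and $S^1_{j,s}$.
These sets are the key.
Draw all remaining $u_k$ as independent standard normals, and call $h$ of the remaining indices the \emph{reserve}.
The groups are independent, so the distance from standard pairs is at most $J\delta\le e^{-M\lambda}$.

The first halves of the groups together form $JT$ standard pairs.
With probability at least $1-(J+4)\delta=1-e^{-M\lambda}$, every switch has error at most $\eta$, and the conclusions of Lemma~\ref{lem:coarse} hold both for these $JT$ pairs and for the reserve.
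This event does not depend on $Y$. Assume that it occurs.

\emph{Solving.}
Let $Y_0=\sum_{j,s}X(S^0_{j,s})$.
The sets $S^0_{j,s}$ are disjoint and lie in the first halves, so $\ntwo{Y_0}\le C_2JT$.
Let $\mathbf 1$ be the all-ones matrix.
For any $Y$ as in the statement,
\[
\ntwo{Y-Y_0-\Delta\mathbf 1}\le M^3\lambda^2+C_2JT+\Delta\sqrt M\le\gamma_3h .
\]
Lemma~\ref{lem:coarse} finds a subset $S_*$ of the reserve whose sum is within $\Delta$ of $Y-Y_0-\Delta\mathbf 1$.
Every entry $Y'_j$ of $Y'=Y-Y_0-X(S_*)$ therefore lies in $[0,2\Delta]$.
Its binary expansion gives digits $x_{j,s}\in\{0,1\}$ with
\[
\Bigl|Y'_j-\sum_{s=0}^Lx_{j,s}2^{-s}\Delta\Bigr|\le2^{-L}\Delta\le\frac\eps2 .
\]
Return the disjoint union $S=S_*\cup\bigcup_{j,s}S_{j,s}^{x_{j,s}}$. Then
\[
X(S)=X(S_*)+Y_0+\sum_{j,s}x_{j,s}\bigl(X(S^1_{j,s})-X(S^0_{j,s})\bigr),
\]
and so $\nmax{X(S)-Y}\le\eps/2+J\eta=\eps$. \qed

\subsection{Proving the algorithmic SLTH for filter pruning}

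We keep the signal small in the even hidden layers, so that a filter of the next layer with a large enough bias is never cut off by the ReLU.
Each pair of layers then computes an affine map, which Theorem~\ref{thm:mrss} lets us choose.
The scales are $\rho_i=1/(4p_{i+1})$ for $0\le i<\ell$, and $\rho_\ell=1$.

\subsubsection*{Approximating a single layer}

Fix $i\in[\ell]$.
For $k\in[n_i]$, let $v_k\in\R^{p_i}$ list the weights of filter $k$ of layer $2i-1$, followed by its bias.
Its coordinates are indexed by the pairs $(a',t)$ of an offset and an input channel, and by one more index $\star$ for the bias.
Let $u_k=(U^{(i)}_{a,k,o})_{a,o}\in\R^{d_ic_i}$.
The matrices $u_kv_k^\top$ have $M_i$ entries.

\begin{definition}[Usable filter]
Filter $k$ is \emph{usable} if its bias is at least $1$ and $\sqrt{p_i}/2\le\ntwo{v_k}\le2\sqrt{p_i}$.
\end{definition}

A filter is usable if its bias lies in $[1,2]$ and the squared norm of its $p_i-1$ weights lies in $[(p_i-1)/4,\,4(p_i-1)]$.
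The probability of the latter event is positive for every $p_i\ge2$ and tends to $1$ as $p_i$ grows.
Hence a filter is usable with probability at least a universal constant $\alpha$, and its law given that it is usable is $\alpha$-admissible.

Given the target layer $(K^{(i)},b^{(i)})$, define $Y^{(i)}\in\R^{d_ic_i\times p_i}$ by
\begin{equation}\label{eq:Y}
Y^{(i)}_{(a,o),(0,t)}=\frac{\rho_i}{\rho_{i-1}}K^{(i)}_{a,t,o},
\qquad
Y^{(i)}_{(0,o),\star}=\rho_ib^{(i)}_o-\beta^{(2i)}_o ,
\end{equation}
where $0$ is the zero offset. All other entries are zero.

\begin{lemma}[Filter pruning]\label{lem:layer}
Let $S_i$ be a set of usable filters with $\nmax{\sum_{k\in S_i}u_kv_k^\top-Y^{(i)}}\le\eps_i$.
Let $\Phi_i$ be the map computed by layer $2i-1$ restricted to $S_i$, followed by the ReLU and by the affine map of layer $2i$.
Then, for all $Z$ with $\nmax Z\le2$,
\[
\nmax{\Phi_i(\rho_{i-1}Z)-\rho_i(K^{(i)}*Z+b^{(i)})}\le2d_i\eps_i .
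\]
\end{lemma}
\begin{proof}
For a pixel $r\in[D]^2$, let $z_r\in\R^{p_i}$ have entry $\rho_{i-1}Z_{r-a',t}$ at $(a',t)$ and entry $1$ at $\star$.
The pre-activation of filter $k$ at $r$ is $\langle v_k,z_r\rangle$.
The entries of $z_r$ other than the last are at most $1/(2p_i)$ in absolute value, so they have Euclidean norm at most $1/(2\sqrt{p_i})$.
For a usable filter they contribute at most $1$ in absolute value to $\langle v_k,z_r\rangle$, while the bias contributes at least $1$.
The ReLU therefore acts as the identity.
With $\widehat Y=\sum_{k\in S_i}u_kv_k^\top$, we obtain
\[
\Phi_i(\rho_{i-1}Z)_{r,o}=\beta^{(2i)}_o+\sum_{a\,:\,r-a\in[D]^2}\bigl\langle\widehat Y_{(a,o),:}\,,\,z_{r-a}\bigr\rangle .
\]
The restriction on $a$ accounts for the zero padding, and $a=0$ always satisfies it.
If $\widehat Y$ is replaced by $Y^{(i)}$, the right-hand side equals $\rho_i(K^{(i)}*Z+b^{(i)})_{r,o}$ by \eqref{eq:Y}.
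Since $\none{z_{r-a}}\le2$, the replacement changes each of the at most $d_i$ terms by at most $2\eps_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps_i=\rho_i\eps/(2d_i\ell)$, $\lambda_i=\log(M_i/\eps_i)$ and $\delta_i=e^{-M_i\lambda_i}$.
Since $M_i\ge2$, we have $2\le\lambda_i=O(\log(\ell\max_jM_j/\eps))$ and $\delta_i\le(\eps/(4\ell))^{M_i}$.
In particular $3\sum_i\delta_i\le\delta$.

\Sample\ draws all the $V^{(i)}$ and all biases as independent standard normals.
By a Chernoff bound, if $C$ is large then, except with probability $\delta_i$, layer $2i-1$ has as many usable filters as Theorem~\ref{thm:mrss} requires for accuracy $\eps_i$.
Given which filters are usable, their vectors $v_k$ are i.i.d.\ with an $\alpha$-admissible law.
When there are enough of them, \Sample\ draws their vectors $u_k$ by Theorem~\ref{thm:mrss} and records the key.
It draws all other $u_k$ as independent standard normals.
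The total variation distance from a random CNN is at most $\sum_i\delta_i\le\delta$.

By Lemma~\ref{lem:conc}, $\ntwo{\beta^{(2i)}}^2\le5M_i\lambda_i$ except with probability $\delta_i$.
In that case every target satisfies
\[
\ntwo{Y^{(i)}}\le4p_i\sqrt{c_i}+\sqrt{c_i}+\sqrt{5M_i\lambda_i}\le8M_i\lambda_i\le M_i^3\lambda_i^2 .
\]
Thus, with probability at least $1-3\sum_i\delta_i\ge1-\delta$, for every target and every $i$ the algorithm of Theorem~\ref{thm:mrss} finds a set $S_i$ as in Lemma~\ref{lem:layer}.
\Prune\ returns these sets.

It remains to propagate the error.
Let $X^{(i)}$ be the output of layer $i$ of the target, and let $\rho_iZ^{(i)}$ be the output of layer $2i$ of $N_S$.
Both are taken after the ReLU when $i<\ell$, and $X^{(0)}=Z^{(0)}=X$.
The norm condition on the target's filters gives $\nmax{X^{(i)}}\le1$ and makes each target layer $1$-Lipschitz for $\nmax\cdot$.
Suppose that $\nmax{Z^{(i-1)}-X^{(i-1)}}\le(i-1)\eps/\ell$.
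Then $\nmax{Z^{(i-1)}}\le2$, so Lemma~\ref{lem:layer} applies.
As $\relu$ is $1$-Lipschitz and positively homogeneous,
\[
\nmax{Z^{(i)}-X^{(i)}}\le\nmax{Z^{(i-1)}-X^{(i-1)}}+\frac{2d_i\eps_i}{\rho_i}\le\frac{i\eps}\ell .
\]
Since $\rho_\ell=1$, the case $i=\ell$ is the claim.
\end{proof}

\begin{remark}\label{rem:norm}
The input normalisation can be dropped if the constant in the bound on $n_1$ may depend on $p_1$, which is fixed by the number of input channels and the first kernel size.
Take $\rho_0=1$.
In the first layer, replace the condition that the bias be at least $1$ by the condition that it be at least the $\ell_1$ norm of the filter's weights.
The resulting law is $\alpha$-admissible for some $\alpha=\alpha(p_1)>0$.
Since $\nmax X\le1$, the proof goes through with $\eps_1/p_1$ in place of $\eps_1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:blocked}]
After the block mask, filter $k$ of layer $2i-1$ reads a single channel through a scalar weight $v_k$.
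On an entry $z$ it outputs $|v_k|\relu(\sigma z)$, where $\sigma$ is the sign of $v_k$.
For each channel $t$ and each $\sigma\in\{-1,1\}$, consider the filters assigned to $t$ with $\sigma v_k\in[1/2,2]$.
Their values $|v_k|$ have an admissible law, with $p=1$ and a universal $\alpha$.

Let $\eps_i=\eps/(4\ell d_ic_{i-1})$.
Except with probability $\eps_i$, there are enough such filters for Theorem~\ref{thm:mrss} with $M=d_ic_i$ and accuracy $\eps_i$.
Sample their vectors $u_k$ by that theorem, and prune them with the target $\sigma K^{(i)}_{:,t,:}$, whose norm is at most $\sqrt{c_i}$.
Remove all other filters.
There are $2c_{i-1}$ instances for each $i$.
The total variation distance and the failure probability are therefore both at most $\sum_i4c_{i-1}\eps_i\le\eps$.

We have $z=\relu(z)-\relu(-z)$ and $|z|=\relu(z)+\relu(-z)$.
Hence the pruned pair of layers differs from $Z\mapsto K^{(i)}*Z$ by at most $d_ic_{i-1}\eps_i\nmax Z$ in each entry.
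This is at most $\eps/\ell$ when $\nmax Z\le2$, and the errors add up as in the previous proof.
\end{proof}

\section{Limitations and future work}\label{sec:limits}

\Prune\ needs the parameters of the target.
It turns any small trained network into a filter mask for one fixed random network, but it does not learn from data.
It also needs the key, so it does not apply to a network initialised by another routine.
Proposition~\ref{prop:hard} shows that, under the lattice assumption, this restriction is unavoidable already for $\ell=1$.

We do not expect the bound $M_i^3\log^2(\cdot)$ to be optimal.
We plant $O(M\lambda)$ switches, and each costs $O(M^2\lambda)$ filters because we use only a spectral gap for the walk.
A spectral-profile version of Lemma~\ref{lem:mix} might save a factor $M$.
Going below $M^2$ would seem to require switches that share filters.
Our tickets are dense, but they are much larger than their targets.

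Theorem~\ref{thm:main} uses random biases, and either a normalised input or the constant of Remark~\ref{rem:norm}, which grows rapidly with $p_1$.
It also uses the fact that the ReLU is exactly linear on a half-line.
Gaussianity enters through the Hermite expansion in Lemma~\ref{lem:mix} and through step (c) of Lemma~\ref{lem:plant}.
We leave other weight distributions and smooth activations open.

\appendix
\section{Technical tools}\label{app:tools}

\subsection{Concentration inequalities}

\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item \textnormal{\citep[from Lemma 1]{laurent}} If $Z$ is chi-squared with $N$ degrees of freedom, then $\Pr[Z\ge2N+3t]\le e^{-t}$ for all $t>0$.
\item \textnormal{(Hoeffding's inequality; see \citealp{vershynin})} If $Z_1,\dots,Z_h$ are independent and have sub-Gaussian norm at most $K$, then $\Pr[|\sum_k(Z_k-\E Z_k)|>t]\le2\exp(-\gamma t^2/(hK^2))$ for a universal $\gamma>0$.
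\end{enumerate}
\end{lemma}

\begin{lemma}[{\citealp[Theorem 5.39]{vershynin}}]\label{lem:cov}
Let an $N\times p$ matrix have independent rows $w_k$ with $\E[w_kw_k^\top]=I$ and sub-Gaussian norm at most $K$.
For every $t\ge0$, with probability at least $1-2e^{-\gamma t^2}$ all its singular values lie within $C\sqrt p+t$ of $\sqrt N$.
Here $C,\gamma>0$ depend only on $K$.
\end{lemma}

\subsection{Spectral gap of random-walk Metropolis}

\begin{lemma}[{\citealp[Theorem 1, Gaussian case]{andrieu}}]\label{lem:rwm}
Let $Q$ be the Metropolis kernel with stationary law $\cN(0,I_m)$ and proposal increments $\cN(0,s^2I_m)$.
For every square-integrable $g$,
\[
\langle g,(I-Q)g\rangle\ge10^{-4}\,s^2e^{-2ms^2}\operatorname{Var}(g),
\]
where the inner product and the variance are taken under $\cN(0,I_m)$.
\end{lemma}

\subsection{Pruning without the key}\label{app:hard}

We use the following form of the worst-case reduction of \citet{ajtai96} and \citet{mr}.

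\begin{lemma}[{\citealp[Proposition 5.7]{gpv}}]\label{lem:sis}
Let $N$ and $\Lambda$ be polynomially bounded in $k$, and let $q\ge\Lambda\cdot\omega(\sqrt{k\log k})$ be prime.
Suppose that a polynomial-time algorithm, given a uniform $A\in\Z_q^{k\times N}$, finds with non-negligible probability a nonzero $x\in\Z^N$ with $Ax\equiv0\pmod q$ and $\ntwo x\le\Lambda$.
Then worst-case SIVP in dimension $k$ can be approximated to a factor $\Lambda\cdot\widetilde O(\sqrt k)$ in randomised polynomial time.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Write $k=c_1$ and $n=n_1$.
On input $X=0$, the output of $N_S$ at pixel $(1,1)$ is $z_0G_0+\sum_{j\in S_1}z_jG_j$.
Here $z_0=1$ and $G_0=\beta^{(2)}$, while $z_j=\relu(\beta^{(1)}_j)$ and $G_j=U^{(1)}_{0,j,:}$ for $j\in[n]$.
The $G_j$ are independent standard normal vectors in $\R^k$.
With probability at least $9/10$, every nonzero $z_j$ is at least $1/(10n)$.
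The reduction draws the $z_j$ first and gives up if this fails.

Take a prime $q$ between $(n+1)k^3$ and $2(n+1)k^3$.
Let $[A_1\mid A_2]\in\Z_q^{k\times(k+n+1)}$ be uniform, with $A_1$ square.
With probability $1-o(1)$ the matrix $A_1$ is invertible, and then the columns $a_0,\dots,a_n$ of $A_1^{-1}A_2$ are independent and uniform.
Put $\theta_j=(a_j+\omega_j)/q$, with independent $\omega_j$ uniform on $[0,1)^k$.
The $\theta_j$ are uniform modulo $\Z^k$.

Let $\tau=10n\log k$.
For each $j$ with $z_j>0$, draw $G_j$ from the standard normal law conditioned on $\tau z_jG_j\equiv\theta_j$ modulo $\Z^k$.
This takes one discrete Gaussian sample per coordinate, and can be done efficiently to any polynomial number of bits.
Draw the remaining parameters as usual.
We have $\tau z_j\ge\log k$.
By Poisson summation, a normal variable with standard deviation at least $\log k$ is within total variation distance $O(e^{-2\pi^2\log^2k})$ of uniform modulo $1$.
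Given the $z_j$, the parameters are therefore within distance $o(1)$ of their law in a random CNN.
So the machine returns an $\eps$-ticket with probability at least $2/5-o(1)$.

In that case, let $x\ne0$ be the indicator vector of $\{0\}\cup\{j\in S_1:z_j>0\}$.
Each coordinate of $\sum_jx_j\theta_j$ is within $\tau\eps\le10k^{-3}\log k$ of an integer.
Hence $\sum_jx_ja_j\equiv y\pmod q$ for an integer vector $y$ with
\[
\nmax y\le q\tau\eps+n+1\le11qk^{-3}\log k .
\]
For large $k$, the nonzero vector $(-y,x)$ has norm at most $\Lambda=q/k^2$, and it satisfies $A_2x-A_1y\equiv0\pmod q$.
Lemma~\ref{lem:sis} completes the proof.
\end{proof}

\end{document}
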